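\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\G}{G^\alpha_{d,N}}

\begin{document}

\begin{center}
{\large\bf Stability of least squares Jacobi polynomial regression:\\ a short proof by orthogonal projections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\noindent{\bf Abstract}--- In this work, we give a short and self-contained proof of the stability theorem of BenSaber, Dabo-Niang and Karoui for least squares regression by tensor product Jacobi polynomials at Beta distributed points. The standard proofs use the matrix Chernoff theorem, and through it the Golden--Thompson inequality or Lieb's concavity theorem. We use neither. Instead, we write the expectation of a product of random matrices as a product of operators on $L^2$, and we multiply the norms of the factors. We also find the smallest constant $B_\alpha$ for which the theorem holds. This constant is at most $1$, as originally asserted, when $\alpha\geq 0$. For $-\frac12\leq\alpha<0$, we show that no constant $B_\alpha\leq 1$ is valid.

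\section{Introduction}

Let $d,n,N\geq 1$ be integers and let $\alpha\geq-\frac12$. We consider the regression model
\begin{equation}
Y_i=f(\mathbf X_i)+\varepsilon_i,\qquad 1\leq i\leq n,
\end{equation}
where $f:[0,1]^d\to\mathbb R$ is unknown and the $\varepsilon_i$ are centered noises. The points $\mathbf X_i$ are independent with law $\mu_\alpha^{\otimes d}$, where
$$d\mu_\alpha(x)=\frac{x^\alpha(1-x)^\alpha}{\beta(\alpha+1,\alpha+1)}\,dx,\qquad x\in[0,1],$$
and $\beta$ is the Beta function. Let $p_0=1,p_1,p_2,\ldots$ be the Jacobi polynomials orthonormal for $\mu_\alpha$, and put
$$D=(N+1)^d,\qquad v(\pmb x)=\Big(\prod_{j=1}^d p_{m_j}(x_j)\Big)_{\pmb m\in\{0,\ldots,N\}^d}\in\mathbb R^D.$$
The least squares estimator of $f$ in the span of the entries of $v$ is computed by inverting the random matrix
\begin{equation}\label{G}
\G=\frac1n\sum_{i=1}^n v(\mathbf X_i)v(\mathbf X_i)^T.
\end{equation}
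This is exactly the matrix $\G$ of BenSaber, Dabo-Niang and Karoui \cite{BDK}, with their factor $\beta(\alpha+1,\alpha+1)^d$ absorbed in the polynomials. Its condition number is $\kappa_2=\lambda_{\max}/\lambda_{\min}$, taken to be $+\infty$ if the matrix is singular. The main stability result of \cite{BDK}, Theorem 1 there, states that for $0<\delta<1$,
\begin{equation}\label{main}
\mathbb P\left(\kappa_2(\G)\leq\frac{1+\delta}{1-\delta}\right)\geq
1-2(N+1)^d\exp\left(-\frac{n\delta^2}{3\big(B_\alpha(N+1)^{2\alpha+2}\big)^d}\right),
\end{equation}
where $B_\alpha$ depends only on $\alpha$. The statement adds that $B_\alpha\leq1$.\\

The proof in \cite{BDK} combines a quoted bound for Jacobi polynomials, the Gershgorin circle theorem and the matrix Chernoff theorem. The simplest argument that we know in the literature is the earlier one of Cohen, Davenport and Leviatan \cite{CDL}, which is still the one used in recent work such as \cite{BNT,DKT}. It avoids the Gershgorin theorem by noting that $\|vv^T\|=|v|^2$, and then quotes the matrix Chernoff theorem. The difficulty lies in this last result, because $e^{A+B}\neq e^Ae^B$ for general matrices. Ahlswede and Winter \cite{AW} overcome it by the Golden--Thompson inequality, and Tropp \cite{Tropp} by Lieb's concavity theorem. Other approaches to matrix concentration use exchangeable pairs and a mean value trace inequality \cite{MJCFT}, or symmetrization and the matrix Khintchine inequality \cite{Tropp2}. The result closest to our argument is due to Boedihardjo \cite{Boe}. He bounds the trace moments of a sum of independent positive matrices by those of a sum of scaled Bernoulli variables, by means of the H\"older inequality for Schatten norms and the Araki--Lieb--Thirring inequality.\\

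The main contribution of this work is a proof of \eqref{main} that needs none of these tools. It rests on one observation. If the $Z_i$ are independent random matrices with $0\preccurlyeq Z_i\preccurlyeq I_D$ and $\mathbb EZ_i=qI_D$, then
$$\big\|\mathbb E(Z_{i_1}\cdots Z_{i_\ell})\big\|\leq q^{\#\{i_1,\ldots,i_\ell\}}.$$
This follows in a few lines from $\|AB\|\leq\|A\|\,\|B\|$. The right hand side is the value of the same expectation for Bernoulli variables, so the problem reduces to the scalar Chernoff computation.

The passage from moment generating functions to eigenvalues is that of \cite{AW}, and the use of $\max|v|^2$ is that of \cite{CDL}. The general idea of bounding a sum of matrix products by factoring it through a larger Hilbert space appears in the works of Buchholz \cite{Buch} and of Mingo and Speicher \cite{MS}. A related operator approach to matrix concentration, based on Fock spaces, is developed in \cite{BKNPW}.\\

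Our proof gives \eqref{main} for all $\alpha\geq-\frac12$, with
\begin{equation}\label{B}
B_\alpha=\frac{2}{\Gamma(2\alpha+3)}\quad\mbox{if }-\frac12\leq\alpha\leq0,
\qquad\qquad
B_\alpha=\frac{\alpha+2}{2^{2\alpha+1}}\quad\mbox{if }\alpha\geq0.
\end{equation}
From now on, $B_\alpha$ denotes this number. A second result of this work is that \eqref{main} is false with any smaller constant. For $\alpha\geq0$ we have $B_\alpha\leq1$, and we recover the theorem of \cite{BDK} as stated. For $-\frac12\leq\alpha<0$ we have $1<B_\alpha\leq2$. In this range, the clause ``$B_\alpha\leq1$'' of \cite{BDK} is therefore incorrect, and we obtain the inequality with the best constant for which it is true.\\

The plan of the paper is the following. In section 2, we prove the two lemmas that we need. In section 3, we deduce the stability theorem and then show that its constant is optimal. Section 4 contains two explicit examples, and section 5 some concluding remarks.

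\section{Mathematical preliminaries}

In this paragraph, we first bound the Jacobi polynomials and then turn to products of random matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preccurlyeq$ for the positive semi-definite order. We also put
$$a=2\alpha+2\geq1.$$

The only facts that we quote about Jacobi polynomials are the following textbook formulas, see \cite[Sections 4.1--4.3]{Szego}. For $k\geq1$, the classical polynomial $P=P_k^{(\alpha,\alpha)}$ has the parity of $k$ and satisfies
\begin{equation}\label{ode}
(1-y^2)P''-ayP'+k(k+a-1)P=0,
\end{equation}
\begin{equation}\label{norm}
P(1)=\frac{\Gamma(k+\alpha+1)}{k!\,\Gamma(\alpha+1)},\qquad
\int_0^1P(2x-1)^2x^\alpha(1-x)^\alpha dx=\frac{\Gamma(k+\alpha+1)^2}{k!\,(2k+a-1)\,\Gamma(k+a-1)}.
\end{equation}
The polynomial $p_k(x)$ is a constant multiple of $P(2x-1)$. The first step of the next proof is Sonin's classical argument \cite[Section 7.32]{Szego}. For earlier uses of such bounds in least squares approximation, see \cite{CDL,Mig}.

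\begin{lemma}\label{L1}
Let $K_N=\max_{0\leq x\leq1}\sum_{k=0}^Np_k(x)^2$. Then
$$K_N=\frac{(2N+a)\,\Gamma(N+a)}{N!\,\Gamma(a+1)},\qquad\quad \sup_{N\geq1}\frac{K_N}{(N+1)^a}=B_\alpha.$$
\end{lemma}

\noindent{\bf Proof:} Let $k\geq1$, $\lambda=k(k+a-1)>0$ and $g=\lambda P^2+(1-y^2)(P')^2$. By \eqref{ode}, we have $g'=2(a-1)y(P')^2$. Hence $\lambda P^2\leq g\leq g(\pm1)=\lambda P(1)^2$ on $[-1,1]$. Together with \eqref{norm}, this gives
$$\max_{[0,1]}p_k^2=p_k(1)^2=\frac{(2k+a-1)\,\Gamma(k+a-1)}{k!\,\Gamma(a)}.$$
The formula for $K_N$ follows by induction from $K_0=1$, since
$$(2k+a)(k+a-1)-k(2k+a-2)=a(2k+a-1).$$
If $1\leq a\leq2$, then $2N+a\leq2(N+1)$, and the log-convexity of $\Gamma$ gives $\Gamma(N+a)\leq N!\,(N+1)^{a-1}$. In both inequalities, the ratio of the two sides tends to $1$ as $N\to\infty$. So the supremum is $2/\Gamma(a+1)$. If $a\geq2$, then $2N+a\leq(a+2)\frac{N+1}2$ and $1+\frac{a-1}k\leq\big(1+\frac1k\big)^{a-1}$. So
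$$K_N=(2N+a)\prod_{k=2}^N\Big(1+\frac{a-1}k\Big)\leq(a+2)\Big(\frac{N+1}2\Big)^a,$$
with equality for $N=1$. \qed\\

The second lemma is the key step of this work.

\begin{lemma}\label{L2}
For $1\leq i\leq n$, let $Z_i$ be a symmetric $D\times D$ random matrix depending only on $\mathbf X_i$, with $0\preccurlyeq Z_i\preccurlyeq I_D$ and $\mathbb EZ_i=qI_D$. If the indices $i_1,\ldots,i_\ell$ take exactly $r$ distinct values, then
\begin{equation}\label{word}
\big\|\mathbb E(Z_{i_1}\cdots Z_{i_\ell})\big\|\leq q^r.
\end{equation}
Consequently, the sum $S=Z_1+\cdots+Z_n$ satisfies
\begin{equation}\label{mgf}
\big\|\mathbb E\,e^{tS}\big\|\leq(1-q+qe^t)^n,\qquad t\in\mathbb R.
\end{equation}
\end{lemma}

\noindent{\bf Proof:} We work in the Hilbert space of square integrable $\mathbb R^D$-valued functions of $(\mathbf X_1,\ldots,\mathbf X_n)$. Each $Z_i$ acts on it by multiplication, as a self-adjoint operator of norm at most $1$. Let $E_i$ be integration over the variable $\mathbf X_i$. By independence, the $E_i$ are commuting orthogonal projections, and $E=E_1\cdots E_n$ is the expectation. Moreover,
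$$E_iZ_j=Z_jE_i\quad(j\neq i),\qquad\quad E_iZ_iE_i=qE_i.$$
Since $0\preccurlyeq Z_i^2\preccurlyeq Z_i$, we also have
$$\|E_iZ_i\|^2=\|Z_iE_i\|^2=\|E_iZ_i^2E_i\|\leq q.$$

The operator $W=EZ_{i_1}\cdots Z_{i_\ell}E$ acts on constant vectors as the matrix in \eqref{word}, so it suffices to bound $\|W\|$. Let $i$ be an index occurring in the product. Since $E=EE_i=E_iE$, we may take a copy of $E_i$ from each end and slide it inwards until it meets a factor $Z_i$. This does not change $W$, because $E_i$ commutes with everything that it passes. We do this for each of the $r$ indices. For example,
$$E\,Z_1Z_2Z_1Z_3Z_1Z_2\,E=E\,(E_1Z_1)(E_2Z_2)\,Z_1\,(E_3Z_3E_3)(Z_1E_1)(Z_2E_2)\,E.$$
An index occurring once now gives a factor $E_iZ_iE_i$, of norm $q$. An index occurring several times gives two factors $E_iZ_i$ and $Z_iE_i$, each of norm at most $\sqrt q$. All the other factors have norm at most $1$. Hence $\|W\|\leq q^r$, which proves \eqref{word}.

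Next, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $q$, and let $T$ be their sum. Since $q^r=\mathbb E(\xi_{i_1}\cdots\xi_{i_\ell})$, summing \eqref{word} over all the indices gives $\|\mathbb ES^\ell\|\leq\mathbb ET^\ell$. For $t\geq0$, the exponential series then gives
$$\|\mathbb Ee^{tS}\|\leq\mathbb Ee^{tT}=(1-q+qe^t)^n.$$
For $t<0$, we apply this bound to the matrices $I_D-Z_i$, which satisfy the hypotheses with $1-q$ in place of $q$. We get
$$\|\mathbb Ee^{tS}\|=e^{tn}\big\|\mathbb Ee^{-t(nI_D-S)}\big\|\leq e^{tn}\big(q+(1-q)e^{-t}\big)^n=(1-q+qe^t)^n.$$
This proves \eqref{mgf}. \qed

\section{Stability of the estimator}

In this paragraph, we first prove the stability theorem, together with the two one-sided estimates behind it. Then, we show that its constant cannot be lowered.

\begin{theorem}\label{T1}
Let $\alpha\geq-\frac12$, $d,n,N\geq1$ and $0<\delta<1$. Then
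\begin{equation}\label{tails}
\mathbb P\big(\lambda_{\max}(\G)\geq1+\delta\big)\leq D\,e^{-n\delta^2/(3K_N^d)},\qquad
\mathbb P\big(\lambda_{\min}(\G)\leq1-\delta\big)\leq D\,e^{-n\delta^2/(2K_N^d)}.
\end{equation}
In particular, \eqref{main} holds with the constant $B_\alpha$ given by \eqref{B}.
\end{theorem}

\noindent{\bf Proof:} Put $q=K_N^{-d}$, $\nu=nq$ and $Z_i=q\,v(\mathbf X_i)v(\mathbf X_i)^T$, so that $S=\nu\,\G$. Orthonormality gives $\mathbb EZ_i=qI_D$. Also, $0\preccurlyeq Z_i\preccurlyeq I_D$, because
$$|v(\pmb x)|^2=\prod_{j=1}^d\sum_{k=0}^Np_k(x_j)^2\leq K_N^d.$$
Hence, by Lemma \ref{L2},
$$\mathbb E\tr e^{tS}\leq D\,\|\mathbb Ee^{tS}\|\leq D\exp\big(\nu(e^t-1)\big),\qquad t\in\mathbb R.$$
Let $s\in\mathbb R$. If $\G$ has an eigenvalue $\lambda$ with $t\lambda\geq ts$, then $\tr e^{tS}\geq e^{\nu ts}$. By Markov's inequality, this event has probability at most
$$D\exp\big(\nu(e^t-1-ts)\big).$$
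For $s=1+\delta$, we take $t=\log(1+\delta)\geq\frac{2\delta}{2+\delta}$, so that $e^t-1-ts\leq-\frac{\delta^2}{2+\delta}\leq-\frac{\delta^2}3$. For $s=1-\delta$, we take $t=-\delta$. Since $e^{-\delta}\leq1-\delta+\frac{\delta^2}2$, we get $e^t-1-ts\leq-\frac{\delta^2}2$. This proves \eqref{tails}. Outside the two events in \eqref{tails}, we have $\kappa_2(\G)\leq\frac{1+\delta}{1-\delta}$. Since $K_N\leq B_\alpha(N+1)^{2\alpha+2}$ by Lemma \ref{L1}, the inequality \eqref{main} follows. \qed

\begin{remark}
The second inequality of \eqref{tails} gives the estimate of $\lambda_{\min}(\G)$ that is used for the $L^2$-risk bound in \cite[Theorem 3]{BDK}. So the matrix Chernoff theorem is not needed there either.
\end{remark}

The next theorem plays no role in the previous proof. It shows that Theorem \ref{T1} contains every valid version of \eqref{main}.

\begin{theorem}\label{T2}
Let $\alpha\geq-\frac12$, $0<\delta<1$ and $0<B<B_\alpha$. Then there exist $d,n,N\geq1$ for which \eqref{main} is false with $B$ in place of $B_\alpha$.
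\end{theorem}

\noindent{\bf Proof:} By Lemma \ref{L1}, we can fix $N\geq1$ with $B(N+1)^a<K_N$. Since $K_N>1$, the number $b=\max\big(1,B(N+1)^a\big)$ is smaller than $K_N$. Choose $c$ with $b<c<K_N$. The set
$$J=\Big\{x\in[0,1]:\ \sum_{k=0}^Np_k(x)^2>c\Big\}$$
is nonempty and relatively open, so $\theta=\mu_\alpha(J)>0$. Take $n=\lceil d^2b^d\rceil$.

The diagonal entry of $\G$ with index $\pmb m=0$ equals $1$, so we always have $\lambda_{\min}(\G)\leq1$. On the event $\mathbf X_1\in J^d$, which has probability $\theta^d$, it follows that
\begin{equation}\label{low}
\kappa_2(\G)\geq\lambda_{\max}(\G)\geq\frac{|v(\mathbf X_1)|^2}n\geq\frac{c^d}n.
\end{equation}
The last quantity tends to infinity with $d$. Hence, for large $d$, the event $\kappa_2(\G)>\frac{1+\delta}{1-\delta}$ has probability at least $\theta^d$. On the other hand, \eqref{main} with the constant $B$ would bound this probability by $2(N+1)^de^{-\delta^2d^2/3}$, which is smaller than $\theta^d$ for large $d$. \qed

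\begin{remark}
Theorem \ref{T2} concerns constants that are independent of $d$, as required in \cite{BDK}. For $d=1$ and $\alpha>-\frac12$, Xu and Zhang \cite{XZ} have shown that the exponent $2\alpha+2$ in the sample size cannot be lowered.
\end{remark}

\section{Computational analysis}

In this section, we illustrate the two theorems by examples computed from closed formulas.\\

\noindent{\bf Example 1:} The value of the constant is not displayed in \cite{BDK}, but the proof given there leads to
$$B'_\alpha=\frac2{\Gamma(2\alpha+2)}\exp\Big(\frac{\max(0,\alpha)}3+\frac{\alpha^2}2\Big).$$
Table \ref{tab} compares it with $B_\alpha$. For given $\delta$ and confidence level, the sample size required by \eqref{main} is proportional to the $d$-th power of the constant. For instance, Theorem \ref{T1} divides it by $2^d$ for uniform sampling.

\begin{table}[h]
\centering
\begin{tabular}{cccc}\hline
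$\alpha$&$K_N$&$B_\alpha$&$B'_\alpha$ (rounded)\\ \hline
$-1/2$&$2N+1$&$2$&$2.27$\\
$0$&$(N+1)^2$&$1$&$2.00$\\
$1/2$&$(N+1)(N+2)(2N+3)/6$&$5/8$&$1.34$\\
$1$&$(N+1)(N+2)^2(N+3)/12$&$3/8$&$0.77$\\ \hline
\end{tabular}
\caption{The optimal constant and the constant given by the proof in \cite{BDK}.}
\label{tab}
\end{table}

\noindent{\bf Example 2:} We give an explicit case where no constant $B\leq1$ is valid. Take $\alpha=-\frac12$, $N=1$, $\delta=\frac12$, $d=40$ and $n=1000\cdot2^{40}$. Under $\mu_\alpha$, we have $2x-1=\cos\varphi$ with $\varphi$ uniform on $[0,\pi]$. So $1+p_1(x)^2=2+\cos2\varphi$ exceeds $\frac52$ with probability $\frac13$. As in \eqref{low}, we get
$$\kappa_2(\G)\geq\frac{(5/4)^{40}}{1000}>3=\frac{1+\delta}{1-\delta}$$
with probability at least $3^{-40}>e^{-44}$. With a constant $B\leq1$, the inequality \eqref{main} would bound this probability by $2^{41}e^{-1000/12}<e^{-54}$.

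\section{Concluding remarks}

We have proved the stability theorem of \cite{BDK} for all $\alpha\geq-\frac12$, with the optimal constant. The non-commutativity of the summands is handled entirely by sliding the projections $E_i$ in Lemma \ref{L2}. The trace enters only in the final use of Markov's inequality. The argument takes advantage of the fact that each summand has a scalar mean, and we do not claim the general theorem of \cite{Tropp}, where the means are arbitrary. On the other hand, the Jacobi polynomials enter only through Lemma \ref{L1}. The same proof therefore gives \eqref{tails} for any bounded real orthonormal system sampled from its orthogonality measure, with $\sup|v|^2$ in place of $K_N^d$, which is the setting of \cite{CDL}.

\end{document}
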